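# Searching an Empirical Cover Without Constructing It: The Cost of Proper Learning from a Consistency Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

The canonical learner of Buescher and Kumar lists an empirical cover of the hypothesis class and selects its best element. They asked whether the cover can be searched without being constructed. We answer this question for 0/1-valued labels, when the output must belong to the class and the class is accessible only through an oracle that returns an arbitrary hypothesis consistent with a given list of examples.

If the cover has $N$ elements, then for each fixed $\alpha>1$ the least empirical error can be approximated within a factor $\alpha$ with $N^{1/\alpha}$ calls, up to a factor polynomial in the sample size.

We prove matching lower bounds for learning. Suppose that some hypothesis has error at most $\eta$, and that error $\gamma=\eta+\epsilon\le 1/3$ is required. For classes of size $M$ and fixed $\eta,\gamma$, the optimal number of calls is $M^{\ln(1-\eta)/\ln(1-\gamma)}$ up to powers of $\ln M$. For classes of VC-dimension $d\to\infty$, it is
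$$\left(\Theta(1)\,\frac{\ln(1/\gamma)}{\gamma}\right)^{d\eta/\gamma}\quad\text{if }\epsilon\ge\frac{\gamma}{\ln(1/\gamma)},\qquad\qquad \left(\frac{\Theta(1)}{\epsilon}\right)^{d}\quad\text{otherwise},$$
with absolute constants. The lower bounds allow unlimited samples and computation.

## 1 Introduction

This paper determines how far the search performed by the canonical learner of [1] can be shortened. We give a faster search procedure, and we construct classes on which no procedure with the same access to the hypotheses does substantially better.

We first recall the setting. Labeled points $(x_i,y_i)\in X\times\{0,1\}$ are drawn independently from an unknown distribution $P$. The hypotheses form a class $\mathcal H$ of functions from $X$ to $\{0,1\}$. The *error* $\mathrm{err}(P,h)$ is the probability that $h(x)\ne y$, and the *empirical error* is the corresponding frequency in a sample. An *empirical cover* contains one hypothesis for each labeling of the sample points that $\mathcal H$ can produce. The canonical learner $g_{\rm cl}$ builds such a cover from one part of the data and tests its elements on the other part. It is *proper*, meaning that its output belongs to $\mathcal H$.

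To build the cover, it is enough to have a subroutine that finds a hypothesis consistent with a given labeling or reports that there is none. We call this subroutine a *consistency oracle*. The number of calls is large, however. For VC-dimension $d$ and accuracy $\epsilon$, the analysis in [1] allows a cover with $(C\ln(1/\epsilon)/\epsilon)^d$ elements. In their concluding section, Buescher and Kumar ask whether a good hypothesis can be found efficiently, perhaps without building the cover.

There is a classical alternative when the best error $\eta$ is small. One calls the oracle on many independent subsamples and hopes that the best hypothesis is correct on all of one of them ([2], [3]). Suppose that $\mathcal H$ has $M$ elements and that error $\alpha\eta$ is required. For small $\eta$, this method takes about $M^{1/(\alpha-1)}$ calls in the worst case, so it gains nothing over enumeration unless $\alpha>2$.

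We show that the correct exponent for small $\eta$ is $1/\alpha$. Thus every fixed factor $\alpha>1$ permits a saving in the exponent, and a factor of two costs only the square root of the size of the cover. The procedure grows consistent subsamples one point at a time and reuses those that remain consistent.

For classes of large VC-dimension, we determine the base of the exponential cost to within an absolute constant, uniformly over all target errors up to $1/3$. The main ingredient is a random tree of partial labelings. It has enough leaves to hide a good hypothesis from almost every call, although the resulting class has small VC-dimension.

Section 2 presents the procedure and compares it with earlier methods. Section 3 gives the upper and lower bounds for finite classes and for VC classes. Section 4 describes what remains open. Most proofs are in the Appendix.

## 2 The Splitting Learner

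A *list* is a finite sequence of labeled points. A hypothesis is *consistent* with a list if it gives each point its listed label.

**Definition 2.1.** *A* consistency oracle *for $\mathcal H$ maps each list to some consistent $h\in\mathcal H$, or to the symbol $\perp$ if there is none.*

A learner may submit any list, including one with labels of its own choosing, and may evaluate the returned hypotheses anywhere. It has no control over which consistent hypothesis is returned.

**Procedure 2.1.** *The splitting learner $g_{\rm sp}$, with $n$ rounds and population $K$.*

Let $Q$ be the empirical distribution of the labeled sample.

1. In round $0$, call the oracle on the empty list. The *survivors* of this round are $K$ copies of the empty list.
2. In round $t=1,\dots,n$, form $K$ lists independently. To form one, choose a survivor of round $t-1$ uniformly and append a labeled point drawn from $Q$. Call the oracle on each new list. The survivors of round $t$ are the lists for which the answer is not $\perp$. If there are none, go to Step 3.
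3. Output a hypothesis of least empirical error among all those returned.

The procedure makes at most $nK+1$ calls. To analyze it, fix a target $\gamma$ and call a hypothesis *bad* if $\mathrm{err}(Q,h)>\gamma$. Let
$$\beta(t):=Q^t[\text{some bad hypothesis is consistent with the }t\text{ points}].$$

**Lemma 2.1.** *Let $0\le\eta<\gamma<1$, and suppose that some hypothesis has empirical error at most $\eta$. Put $r(t)=\beta(t)/(1-\eta)^t$. If*
$$r(n)\le\frac1{30}\qquad\text{and}\qquad K\ge\frac{12}{1-\eta}\sum_{t=0}^{n-1}r(t),$$
*then, with probability at least $3/4$, the output of $g_{\rm sp}$ has empirical error at most $\gamma$.*

Proof: See the Appendix.

The ratio $r(t)$ compares the lists that admit a bad answer with the lists on which the best hypothesis is correct. The population needs only to be large enough to keep some lists of the second kind.

**Theorem 2.1.** *Suppose that $\mathcal H$ produces $N$ labelings of the sample and that its least empirical error is $\eta>0$. Let $\alpha>1$,*
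$$n\ge\frac{\ln(30N)}{(\alpha-1)\eta},\qquad\text{and}\qquad K\ge\frac{12\alpha}{\alpha-1}\,nN^{1/\alpha}.$$
*Then, with probability at least $3/4$, the output of $g_{\rm sp}$ has empirical error at most $\alpha\eta$.*

Proof: We may assume that $\gamma:=\alpha\eta<1$. The union bound and Bernoulli's inequality give
$$\beta(t)\le\min\{1,N(1-\gamma)^t\}\le[N(1-\gamma)^t]^{1/\alpha}\le N^{1/\alpha}(1-\eta)^t.$$
Hence $r(t)\le N^{1/\alpha}$. Also, $r(n)\le Ne^{-(\gamma-\eta)n}\le1/30$. Apply Lemma 2.1. □

For a sample of $m$ points, $\eta\ge1/m$ and $\ln N\le m$. Thus, for fixed $\alpha$, the number of calls is $N^{1/\alpha}$ times a polynomial in $m$. When $\eta=0$, one call on the whole sample suffices.

As an illustration, let $\mathcal H$ consist of the linear functions of $d$ variables over the field of two elements. Gaussian elimination is a consistency oracle. Theorem 2.1 then gives a randomized $\alpha$-approximation to the nearest codeword of a binary linear code of dimension $d$ and length $m$, in time $2^{d/\alpha}\mathrm{poly}(m)$.

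We now compare $g_{\rm sp}$ with earlier work. Its resampling mechanism is not new. It is the splitting method of rare-event simulation, and is closely related to the "go with the winners" algorithms of Aldous and Vazirani [4]. Identity (3) in the Appendix is the standard unbiasedness property of such particle systems [5]. What we add is an analysis in terms of the size of the cover, together with lower bounds.

Hopkins, Kane, Lovett, and Mahajan [6] reduce learning with noise to noise-free learning in great generality. Like $g_{\rm cl}$, their reduction runs through all the labelings that the class produces on a sample. Daskalakis and Golowich [7] learn in the noise-free case from an oracle that only says whether a list is consistent. For noisy data they use a stronger oracle, which reports the least empirical error. Oracle costs in the online setting are studied in [8]. Esmer, Kulik, Marx, Neuen, and Sharma [9] study approximate minimization over a monotone family of sets given by a membership oracle. Their bounds are exponential in the size of the ground set, which here would be the sample size.

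The closest method is independent subsampling, used by Fischler and Bolles [2] and by Kearns and Li [3]. The following example shows that no improved analysis of that method can match $g_{\rm sp}$. Here and below,
$$\epsilon:=\gamma-\eta,\qquad \theta:=\frac{\ln(1-\eta)}{\ln(1-\gamma)}\le\frac\eta\gamma .$$

**Example 2.1.**

Fix $0<\eta<\gamma<1$. Let $X=\{0,1\}^M$ have independent coordinates, and let every label be $0$. The first coordinate equals $1$ with probability $\eta$. Each other coordinate equals $1$ with probability $\epsilon'$, slightly larger than $\epsilon/(1-\eta)$.

Put $h_1(x)=x_1$ and $h_j(x)=\max(x_1,x_j)$ for $2\le j\le M$. Then $h_1$ has error $\eta$, and every other hypothesis has error greater than $\gamma$. Let the oracle return $h_1$ only when it has no other choice.

Write $z=(1-\epsilon')^t$ and $a=\ln(1-\eta)/\ln(1-\epsilon')$. On $t$ independent points, the oracle returns $h_1$ with probability
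$$(1-\eta)^t(1-z)^{M-1}\le z^ae^{-(M-1)z}\le\left(\frac a{M-1}\right)^a.$$
As $\epsilon'$ decreases to $\epsilon/(1-\eta)$, the exponent $a$ tends to $\theta/(1-\theta)$. Thus independent subsampling needs $\Omega(M^{\theta/(1-\theta)})$ calls, whatever lengths it uses. We show next that $g_{\rm sp}$ needs only $O(M^\theta\ln M)$. □

## 3 Bounds on the Number of Calls

### 3.1 Preliminaries

Throughout this section, $0<\eta<\gamma\le1/3$. We make the usual measurability assumptions on infinite classes. All of our lower bounds use finite domains.

**Definition 3.1.** *A randomized learner* solves the $(\eta,\gamma)$-problem *for a collection of classes if the following holds. For every $\mathcal H$ in the collection, every consistency oracle for $\mathcal H$, and every $P$ under which some hypothesis has error at most $\eta$, it outputs with probability at least $2/3$ a member of $\mathcal H$ with error at most $\gamma$.*

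The learner knows $X$, $\eta$, $\gamma$, and the collection, but not $\mathcal H$. Let $T_{\rm fin}(M,\eta,\gamma)$ be the least budget of calls that suffices, on every domain, for the classes with at most $M$ elements. Define $T_{\rm vc}(d,\eta,\gamma)$ in the same way for the classes of VC-dimension at most $d$. These definitions place no limit on samples or computation.

Our upper bounds come from the following form of Lemma 2.1.

**Lemma 3.1.** *Let $\mathcal H$ have VC-dimension at most $d$. Suppose that $\beta(t)\le G(t)(1-\gamma')^t$ for every empirical distribution, every target $\gamma'\le1/3$, and every $t$. Put*
$$R(t):=\frac{\min\{1,\;G(t)(1-\gamma)^t\}}{(1-\eta)^t}.\tag{1}$$
*If $n\ge1/\epsilon$, $R(n)\le1/90$, and $K\ge50\sum_{t<n}R(t)$, then $g_{\rm sp}$ solves the $(\eta,\gamma)$-problem for $\mathcal H$ from $O(dn^2\ln n)$ labeled points.*

Proof: See the Appendix.

For the lower bounds, we identify hypotheses with subsets of $X$ and let every label be $0$. The error of a set is then its measure. A *partial labeling* assigns $0$ or $1$ to some of the points of $X$. A set *realizes* it if the indicator of the set agrees with it.

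**Lemma 3.2.** *Let $X$ be a finite probability space, and let $\mathcal D$ be a family of sets of measure greater than $\gamma$. Let $B$ be a random set that has measure at most $\eta$ with probability at least $3/4$. Suppose that each partial labeling realized by no member of $\mathcal D$ is realized by $B$ with probability at most $\pi$. Then solving the $(\eta,\gamma)$-problem for the classes $\mathcal D\cup\{B\}$ requires at least $1/(2\pi)-1$ calls.*

Proof: See the Appendix.

We call the members of $\mathcal D$ *decoys*. The lemma holds even if the learner knows both $P$ and $\mathcal D$.

### 3.2 The Finite Case

**Theorem 3.1.** *There are constants $c,C>0$, depending only on $\eta$ and $\gamma$, such that for all sufficiently large $M$,*
$$c\,\frac{M^\theta}{\ln^3M}\le T_{\rm fin}(M,\eta,\gamma)\le C\,M^\theta\ln M.$$
*The upper bound is attained by $g_{\rm sp}$ with a sample size polynomial in $\ln M$.*

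Proof: See the Appendix.

If $\gamma=\alpha\eta$ and $\eta\to0$, then $\theta\to1/\alpha$. The hard distributions in the proof are uniform on $\lceil\ln^3M\rceil$ points, so they are also empirical distributions of small samples. Hence the exponent $1/\alpha$ in Theorem 2.1 cannot be lowered by any procedure, even at the cost of a larger polynomial in the sample size.

### 3.3 The Case of Finite VC-Dimension

Put $\Lambda=\ln(1/\gamma)$. For $c>0$, define
$$\Gamma(c):=\begin{cases}(c\Lambda/\gamma)^{\eta/\gamma}&\text{if }\epsilon\ge\gamma/\Lambda,\\[2pt] c/\epsilon&\text{if }\epsilon<\gamma/\Lambda.\end{cases}$$

**Theorem 3.2.** *There is an absolute constant $C$ such that, for all $d\ge1$ and $0<\eta<\gamma\le1/3$,*
$$T_{\rm vc}(d,\eta,\gamma)\le C\left(\frac d\epsilon\ln\frac1\epsilon\right)^2\Gamma(30)^d .$$
*This bound is attained by $g_{\rm sp}$ with a sample size polynomial in $d/\epsilon$. Conversely, for each such $\eta$ and $\gamma$,*
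$$\liminf_{d\to\infty}T_{\rm vc}(d,\eta,\gamma)^{1/d}\ge\Gamma(1/30).$$

Proof: See the Appendix.

The theorem separates two ranges of noise. When $\eta$ is of order $\epsilon\ln(1/\epsilon)$ or larger, the cost is $(\Theta(1)/\epsilon)^d$. The logarithm in the cover bound of [1] can then be removed from the base, and only a constant factor in the base remains to be gained. At lower noise levels, the exponent falls from $d$ to $d\eta/\gamma$.

The upper bound rests on the next lemma. Let $\Pi(j)$ be the largest number of labelings that $\mathcal H$ produces on $j$ points.

**Lemma 3.3.** *For every finitely supported $Q$ and every target $\gamma\le1/2$,*
$$\beta(t)\le2\,\Pi(2t)(1-\gamma)^t.$$

Proof: See the Appendix.

The familiar bound of [10] has $2^{-\gamma t/2}$ in place of $(1-\gamma)^t$, which would change the exponent in Theorem 3.2. Komlós, Pach, and Woeginger [11] recover the rate $\gamma$ by using a much longer second sample, but this would add a power of $\Lambda$ to our base. Our proof instead uses a counting argument in the style of Clarkson and Shor [12].

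Before stating the main construction, we give a simple lower bound that holds for every $d$. It uses the standard device of hiding one small set below all the large ones, as in [9].

**Example 3.1.**

Let $X$ be uniform on $\lceil d/\gamma\rceil-1$ points, and let $\mathcal D$ contain all its subsets of size $d$. Let $B$ be a uniformly random subset of size $j=\lfloor\eta|X|\rfloor<d$. The class $\mathcal D\cup\{B\}$ has VC-dimension at most $d$.

If $B$ realizes a partial labeling and no decoy does, then fewer than $d$ points lack the label $0$, and $B$ lies among them. We may therefore take $\pi=((d-1)/|X|)^j\le\gamma^j$. Lemma 3.2 gives
$$T_{\rm vc}(d,\eta,\gamma)\ge\tfrac12(1/\gamma)^{d\eta/\gamma-2}-1.\qquad\square$$

This example misses the factor $\Lambda$ in the base. The following construction supplies it.

**Lemma 3.4.** *Let $\kappa>1$ satisfy $\gamma\kappa<\ln\kappa-1$. For all sufficiently large $d$, there are $X$, $\mathcal D$, and $B$ as in Lemma 3.2 with*
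$$\mathrm{VCdim}(\mathcal D)\le d-1\qquad\text{and}\qquad\pi\le e^{-\eta\kappa d+o(d)}.$$
*Moreover, every set that meets all members of $\mathcal D$ has at least $\kappa d-o(d)$ points.*

Proof: See the Appendix.

Independent random sets were used in [11] to obtain lower bounds for nets. In our construction the sets are dependent. They are revealed gradually along the branches of a tree, and sets with a common ancestor share everything revealed up to that ancestor.

**Remark 3.1.** A $\gamma$-net is a set that meets every member of a family whose measure exceeds $\gamma$. Let $f_d(\gamma)$ be the largest size needed for such a net, over finite probability spaces and families of VC-dimension at most $d$. For fixed $\gamma$ with $\Lambda\ge2.4$, the two lemmas give
$$(1-o(1))\frac d\gamma(\Lambda+\ln\Lambda-2)\le f_d(\gamma)\le\left\lceil\frac d\gamma(\Lambda+\ln\Lambda+5)\right\rceil\tag{2}$$
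as $d\to\infty$. The upper bound of [11] has $2\ln\Lambda$ as its second term. We verify (2) after the proof of Theorem 3.2.

## 4 Concluding Remarks

We have shown that an empirical cover can be searched approximately at the cost of a root of its size, and that the root obtained is optimal. For large VC-dimension, we have determined the cost of proper learning from a consistency oracle up to an absolute constant in the base.

The exact constant remains open. The sharp lower bound is also asymptotic in $d$. For small $d$, we have only Example 3.1.

The lower bounds use both properness and oracle access. In the hard problems, the constant function $0$ predicts perfectly, and the difficulty is to find a good member of $\mathcal H$. The bounds therefore say nothing about learners with unrestricted outputs. They also leave room for faster methods that use the structure of a particular class, as suggested in [1].

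## Appendix

### Proof of Lemma 2.1

Let $h^*$ have least empirical error. Decreasing $\eta$ preserves both conditions on $n$ and $K$, so we may assume that $\mathrm{err}(Q,h^*)=\eta$.

Let $S_t$ be the number of survivors of round $t$. Thus $S_0=K$, and we set $S_t=0$ after an early stop. Put
$$Z_{-1}=1,\qquad Z_t=Z_{t-1}S_t/K.$$
Let $\phi$ be a function on lists of length $t$ that vanishes when no hypothesis is consistent with the list. We claim that
$$E\Big[\frac{Z_{t-1}}K\sum_{\sigma\text{ survives round }t}\phi(\sigma)\Big]=E_{Q^t}\phi.\tag{3}$$

This is clear for $t=0$. For $t\ge1$, let $\bar\phi(\sigma)$ be the mean of $\phi$ after a point from $Q$ is appended to $\sigma$. The function $\bar\phi$ also vanishes on inconsistent lists. Given the earlier rounds, the expression in brackets has mean
$$\frac{Z_{t-2}}K\sum_{\sigma\text{ survives round }t-1}\bar\phi(\sigma),$$
and this remains true when $S_{t-1}=0$. Induction proves (3).

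Let $F_t$ be the event that every hypothesis returned through round $t$ is bad. On $F_t$, each survivor of round $t$ is consistent with a bad hypothesis. Taking $\phi$ to be the indicator of this property, we obtain
$$E[Z_t\mathbf 1_{F_t}]\le\beta(t).\tag{4}$$

Let $C_t\le S_t$ count the lists of round $t$ that are consistent with $h^*$. Define
$$w_t=\frac{3Z_{t-1}}{K(1-\eta)^t},\qquad W_t=w_tC_t,$$
so that $W_0=3$. Condition on rounds $0,\dots,t$, suppose that $S_t>0$, and write $w=w_{t+1}$. The variable $C_{t+1}$ is binomial with mean
$$K(1-\eta)C_t/S_t=W_t/w.$$
Since $1-e^{-w}\ge w/(1+w)$, the conditional mean of $e^{-W_{t+1}}$ is at most
$$\exp\Big(-\frac{W_t}w(1-e^{-w})\Big)\le\exp\Big(-\frac{W_t}{1+w}\Big)\le e^{-W_t}+\frac we.\tag{5}$$
For the last step, put $y=W_t/(1+w)$ and note that $e^{-y}-e^{-y-yw}\le wye^{-y}\le w/e$. If $S_t=0$, then $W_t=W_{t+1}=w=0$, and the final bound in (5) still holds.

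Now $F_{t+1}\subseteq F_t$. By (4) and (5),
$$E[e^{-W_{t+1}}\mathbf 1_{F_{t+1}}]\le E[e^{-W_t}\mathbf 1_{F_t}]+\frac{3r(t)}{eK(1-\eta)}.$$
Summing over $t<n$ gives $E[e^{-W_n}\mathbf 1_{F_n}]\le e^{-3}+1/(4e)$.

Also, $W_n\le3Z_n/(1-\eta)^n$, so (4) gives $E[W_n\mathbf 1_{F_n}]\le3r(n)\le1/10$. Since $1\le e^{-W_n}+W_n$,
$$\Pr[F_n]\le e^{-3}+\frac1{4e}+\frac1{10}<\frac14.\qquad\square$$

### Proof of Lemma 3.1

Put $\xi=1/(3n)\le\epsilon/3$. With $O(d\xi^{-2}\ln(1/\xi))$ points, all empirical errors are within $\xi$ of the true errors with probability at least $11/12$ (see Lemma 3.1 of [1]). Fix such a sample.

We apply Lemma 2.1 with $\eta+\xi$ and $\gamma-\xi$. Each of the ratios
$$\frac{1-\gamma+\xi}{1-\gamma}\qquad\text{and}\qquad\frac{1-\eta}{1-\eta-\xi}$$
is at most $1+3\xi/2$. Thus $r(t)\le e^{3\xi t}R(t)\le eR(t)$ for $t\le n$. The conditions of Lemma 2.1 hold because $e/90<1/30$ and $18e<50$.

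With conditional probability at least $3/4$, the output has empirical error at most $\gamma-\xi$, and hence true error at most $\gamma$. The total probability of failure is at most $1/12+1/4=1/3$. □

### Proof of Lemma 3.2

Order $\mathcal D$. Let the oracle for $\mathcal D\cup\{B\}$ return the first consistent decoy. If there is none, it returns $B$ when $B$ is consistent, and $\perp$ otherwise. A learner that solves the problem succeeds with probability at least $(3/4)(2/3)=1/2$ when $B$ is random.

Suppose that its budget is $T$. Fix its sample and its random choices, which are independent of $B$, and run it with the corresponding oracle for $\mathcal D$ alone. A list that gives some point both labels is always answered by $\perp$ and can be ignored. The remaining calls and the output define at most $T+1$ partial labelings, none of which depends on $B$.

Consider those labelings among them that no decoy realizes. With probability at least $1-(T+1)\pi$, the set $B$ realizes none of them. On this event, the run with $\mathcal D\cup\{B\}$ receives the same answers and gives the same output. That output is either a decoy or not a member of the class, so the learner fails. Hence $(T+1)\pi\ge1/2$. □

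### Proof of Theorem 3.1

All implied constants in this proof depend on $\eta$ and $\gamma$.

For the upper bound, use Lemma 3.1 with $G(t)=M$ and $d\le\log_2M$. Define $t_0$ by $M(1-\gamma)^{t_0}=1$. By (1),
$$R(t)=\begin{cases}M^\theta(1-\eta)^{t_0-t}&\text{if }t\le t_0,\\[2pt] M^\theta\left(\frac{1-\gamma}{1-\eta}\right)^{t-t_0}&\text{if }t\ge t_0.\end{cases}$$
Thus $\sum_tR(t)=O(M^\theta)$, and we can take $n=O(\ln M)$.

For the lower bound, let $X$ be uniform on $m=\lceil\ln^3M\rceil$ points. Put
$$\xi=1/\ln M,\qquad\gamma'=\gamma+\xi,\qquad\eta'=\eta-\xi.$$
Draw $M-1$ independent decoys, each of which contains each point independently with probability $\gamma'$. By Hoeffding's inequality, a given decoy has measure at most $\gamma$ with probability at most $M^{-2}$.

A partial labeling with $a$ ones and $b$ zeros is realized by a given decoy with probability $z=(\gamma')^a(1-\gamma')^b$. If $z\ge2m/(M-1)$, the probability that no decoy realizes it is at most $e^{-2m}$. There are $3^m$ partial labelings. For large $M$, we can therefore fix decoys that all have measure greater than $\gamma$ and that realize every partial labeling with $z\ge2m/(M-1)$.

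Let $B$ contain each point independently with probability $\eta'$. Its measure is at most $\eta$ with probability at least $1-M^{-2}$. Put $\theta'=\ln(1-\eta')/\ln(1-\gamma')$, so that $0<\theta'<1$ and $\theta'=\theta-O(\xi)$. Since $\eta'\le(\gamma')^{\theta'}$, a partial labeling that no decoy realizes is realized by $B$ with probability
$$(\eta')^a(1-\eta')^b\le z^{\theta'}\le4mM^{-\theta'}=O(M^{-\theta}\ln^3M).$$
Apply Lemma 3.2. □

### Proof of Lemma 3.3

Assume that $t\ge1$. Identify hypotheses that agree on the support of $Q$. Put $p_h=1-\mathrm{err}(Q,h)$, and order the finitely many bad hypotheses with $p_h>0$.

For such an $h$, draw $t$ independent points from $Q$ conditioned on $h$ being correct. Let $q_h$ be the probability that every earlier bad hypothesis errs on at least one of them. Classifying lists by their first consistent bad hypothesis gives
$$\beta(t)=\sum_hp_h^tq_h.\tag{6}$$

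Let $J(p)$ be the probability of at least $t$ successes in $2t$ independent trials with success probability $p$. By considering the time of the $t$th success, we see that
$$\frac{J(p)}{p^t}=\sum_{j=0}^t\binom{t+j-1}j(1-p)^j.$$
This expression is nonincreasing in $p$. Since $p_h<1-\gamma$ and $J(1-\gamma)\ge J(1/2)\ge1/2$,
$$p_h^t\le2(1-\gamma)^tJ(p_h).\tag{7}$$

Now draw $2t$ points from $Q$. Let $E_h$ be the event that $h$ is correct on at least $t$ of them and that every earlier bad hypothesis errs on one of the first $t$ points where $h$ is correct. Then $\Pr[E_h]=J(p_h)q_h$.

Two hypotheses whose events both occur label the $2t$ points differently. Hence $\sum_hJ(p_h)q_h\le\Pi(2t)$. Combine this with (6) and (7). □

### Proof of Lemma 3.4

We choose the parameters, construct a random tree, and establish four of its properties. We then bound $\pi$ and the VC-dimension.

*Parameters.* Let $\ell$ be a large integer, and put
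$$\tau=\eta\kappa/\ell,\qquad s=e^{-\tau},\qquad L=\lfloor(\ln\kappa)/\tau\rfloor.$$
We take $\ell$ large enough that $\tau\le1/2$. Since $\eta\kappa<\ln\kappa$, we have $\ell\le L$. For $0\le i\le L$, let
$$u_i=\kappa s^i\ge1,\qquad p_i=1-e^{-\tau/u_i}.$$
Then $(1-\tau)\tau/u_i\le p_i<\tau/u_i\le\tau<s$. Define
$$\sigma_i=\prod_{j<i}(s-p_j),\qquad g_i=\sum_{j<i}\sigma_jp_j.$$
Since $\sigma_jp_j<\tau/\kappa$, we have $g_\ell<\eta$.

In the other direction, $\sum_{i<j}p_i\le e^{j\tau}/\kappa$. Hence, for $j<L$,
$$\sigma_j\ge s^j\Big(1-\frac1s\sum_{i<j}p_i\Big)\ge s^j\Big(1-\frac{e^{(j+1)\tau}}\kappa\Big)\ge0.$$
It follows that
$$g_L\ge\frac{(1-\tau)\tau}\kappa\sum_{j<L}\Big(1-\frac{e^{(j+1)\tau}}\kappa\Big)\ge\frac{1-\tau}\kappa(\ln\kappa-\tau-e^\tau).$$
As $\tau\to0$, the last expression tends to $(\ln\kappa-1)/\kappa>\gamma$. We can therefore fix $\ell$ so that
$$g_\ell<\eta\qquad\text{and}\qquad g_L>\gamma.\tag{8}$$
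All of these parameters now remain fixed, and implied constants may depend on them.

*The tree.* Put $k=\lfloor d-d^{2/3}\rfloor$ and $D=\lceil e^{\tau k}\rceil$. Let $X$ be uniform on $k^2$ points. Take a rooted tree of depth $L$ in which every internal node has $D$ children. It has $e^{O(k)}$ nodes.

Each node carries a word in $\{0,1,*\}^X$. A point marked $*$ is *free* at that node. All points are free at the root. A child of a node at depth $i$ keeps the zeros and ones of its parent, and gives each free point the symbol
$$0\text{ with probability }1-s,\qquad 1\text{ with probability }p_i,\qquad *\text{ with probability }s-p_i.$$
All these choices are independent.

Let $A_v$ be the set of points marked $1$ at $v$. The decoys are
$$\mathcal D=\{A_v\cup S:\ v\text{ is a leaf and }S\text{ is a set of at most }k\text{ points free at }v\}.$$
Once the tree has been fixed, we take $B=A_v$ for a uniformly random node $v$ at depth $\ell$.

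Given a partial labeling, call a node *compatible* if its word agrees with the labeling at every labeled point that is not free. Suppose that $v$ has depth $i$, and that $a$ of its free points are labeled $1$ and $b$ are labeled $0$. Its *load* is
$$\lambda(v)=a+b/u_i.$$
Finally, put
$$\rho=k^{-1/2},\qquad k_0=\frac{\ln D}{-\ln(s+(1-s)\rho)}=k+O(\sqrt k).$$

*Four properties.* With probability tending to one, the following statements hold simultaneously for all nodes, all partial labelings, and all sets $U$.

(a) The measure of $A_v$ is less than $\eta$ at depth $\ell$ and greater than $\gamma$ at depth $L$.

(b) A compatible internal node $v$ with $\lambda(v)\le k-\sqrt k$ has a compatible child of load at most $\lambda(v)+1$.

(c) A compatible internal node $v$ with $\lambda(v)>k-\sqrt k-L$ has at most $4e^{\tau(\sqrt k+L)}$ compatible children.

(d) Let $U$ consist of at least $k_0$ points that are free at an internal node $v$. Let $z(c,U)$ count the points of $U$ marked $0$ at the child $c$. Then $\sum_c\rho^{z(c,U)}\le2k^2$.

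To prove (a), fix a node $v$ at depth $i$. Each point belongs to $A_v$ independently with probability $g_i$. By (8) and Hoeffding's inequality, (a) fails at $v$ with probability $e^{-\Omega(k^2)}$. There are only $e^{O(k)}$ nodes.

For (b) and (c), fix a partial labeling and condition on the word of a compatible node $v$ at depth $i$. Its children are independent, and each is compatible with probability
$$s^a(1-p_i)^b=e^{-\tau\lambda(v)}.\tag{9}$$
Given that a child is compatible, a free point labeled $0$ remains free with probability $(s-p_i)/(1-p_i)\le s$. Since $u_{i+1}=su_i$, the conditional mean of the child's load is at most $\lambda(v)$. By Markov's inequality, this load is at most $\lambda(v)+1$ with conditional probability at least $1/(\lambda(v)+1)$. Thus (b) fails with probability at most
$$\exp\big(-e^{\tau\sqrt k}/(k+1)\big).$$
Under the condition in (c), equation (9) shows that the number of compatible children is binomial with mean at most $\mu=2e^{\tau(\sqrt k+L)}$. By Chernoff's bound, it exceeds $2\mu$ with probability at most $e^{-\mu/3}$. Both failure bounds tend to zero after multiplication by the number $3^{k^2}e^{O(k)}$ of pairs of a partial labeling and a node.

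For (d), condition again on the word of $v$. The summands are independent and lie in $[0,1]$. Their sum has mean
$$D(s+(1-s)\rho)^{|U|}\le1.$$
The exponential of the sum therefore has mean at most $e^{e-1}$, and the sum exceeds $2k^2$ with probability at most $e^{e-1-2k^2}$. There are at most $2^{k^2}e^{O(k)}$ pairs $(U,v)$, so the union bound proves (d).

Fix a tree with all four properties. By (a), the decoys and $B$ have the measures required in Lemma 3.2.

*The bound on $\pi$.* Fix a partial labeling. Suppose that some compatible node has load at most $k-\sqrt k-L$. Repeated use of (b) leads to a compatible leaf $v$ of load at most $k$. At most $k$ of its free points are labeled $1$. Adding these points to $A_v$ gives a decoy that realizes the labeling.

Consequently, if no decoy realizes the labeling, then (c) applies to every compatible internal node. All ancestors of a compatible node are compatible. Hence there are at most
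$$\big(4e^{\tau(\sqrt k+L)}\big)^\ell=e^{O(\sqrt k)}$$
compatible nodes at depth $\ell$. The set $A_v$ can realize the labeling only if $v$ is compatible. We may therefore take
$$\pi=e^{O(\sqrt k)}D^{-\ell}\le e^{-\eta\kappa k+O(\sqrt k)}=e^{-\eta\kappa d+o(d)}.$$

The same argument proves the last assertion of the lemma. If we label $b\le\kappa(k-\sqrt k-L)$ points with $0$, the root has load at most $k-\sqrt k-L$. Some decoy then avoids all these points.

*The VC-dimension.* Fix $Y\subseteq X$, and let $U_v$ be the set of points of $Y$ that are free at $v$. Consider the distinct intersections with $U_v$ of the decoys that come from leaves at or below $v$. Give such an intersection $I$ the weight $\rho^{|U_v\setminus I|}$, and let $V(v)$ be the sum of these weights.

If $v$ is a leaf, every such $I$ has at most $k$ points. Thus
$$V(v)\le\sum_{I\subseteq U_v}\rho^{|U_v\setminus I|}(1-\rho)^{|I|-k}=(1-\rho)^{-k}.$$
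If $v$ is internal and $|U_v|<k_0$, summing over all subsets gives $V(v)\le(1+\rho)^{k_0}$.

Suppose that $v$ is internal and $|U_v|\ge k_0$. For a decoy that comes from below a child $c$, its intersection with $U_c$ determines its intersection with $U_v$. The latter omits exactly $z(c,U_v)$ additional points. By (d),
$$V(v)\le\sum_c\rho^{z(c,U_v)}V(c)\le2k^2\max_cV(c).$$
Induction from the leaves now gives
$$V(\text{root})\le(2k^2)^L\max\{(1+\rho)^{k_0},(1-\rho)^{-k}\}.$$

If $\mathcal D$ shatters $Y$, then $V(\text{root})=(1+\rho)^{|Y|}$. Taking logarithms, we find that
$$|Y|\le\frac{L\ln(2k^2)}{\ln(1+\rho)}+\max\Big\{k_0,\ \frac{-k\ln(1-\rho)}{\ln(1+\rho)}\Big\}=k+O(\sqrt k\ln k).$$
This is at most $d-1$ for large $d$. □

### Proof of Theorem 3.2

We first prove the upper bound. Put $\psi(y)=e(1+2y)$. Sauer's bound, $\sum_{i\le d}\binom ji\le(ej/d)^d$ for $j\ge d$, applied with $j=2t+d$, gives $\Pi(2t)\le\psi(t/d)^d$ (see [10]). By Lemma 3.3, we may use Lemma 3.1 with $G(t)=2\psi(t/d)^d$.

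Write $y=t/d$. We have $\min\{1,z\}\le z^{\eta/\gamma}$ and $(1-\gamma)^{\eta/\gamma}\le1-\eta$. Also, $(1-\gamma)/(1-\eta)\le e^{-\epsilon}$. Hence (1) gives the two bounds
$$R(t)\le2\psi(y)^{d\eta/\gamma},\qquad R(t)\le2\big[\psi(y)e^{-\epsilon y}\big]^d.\tag{10}$$

We claim that $R(t)\le2\Gamma(30)^d$ for every $t$. If $\epsilon<\gamma/\Lambda$, this follows from the second bound, since
$$\psi(y)e^{-\epsilon y}\le e+2/\epsilon\le3/\epsilon.$$

Suppose that $\epsilon\ge\gamma/\Lambda$, and put $y_0=5\Lambda/\gamma\ge1/\epsilon$. Since $\Lambda>1$,
$$\psi(y_0)\le30\Lambda/\gamma\le e^{\gamma y_0}.$$
For $y\le y_0$, the first bound in (10) proves the claim. For $y\ge y_0$, the function $\psi(y)e^{-\epsilon y}$ is decreasing, so it is at most
$$\psi(y_0)e^{-\epsilon y_0}\le\psi(y_0)^{1-\epsilon/\gamma}\le\Gamma(30).$$
The second bound then proves the claim.

The second bound also gives $R(n)\le1/90$ for $n=\lceil C_0(d/\epsilon)\ln(1/\epsilon)\rceil$, where $C_0$ is a sufficiently large absolute constant. Take $K=\lceil100n\Gamma(30)^d\rceil$ in Lemma 3.1.

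We turn to the lower bound. Adding one set to a family increases its VC-dimension by at most one. Thus Lemmas 3.2 and 3.4 show that
$$\liminf_{d\to\infty}T_{\rm vc}(d,\eta,\gamma)^{1/d}\ge e^{\eta\kappa}\qquad\text{whenever }\gamma\kappa<\ln\kappa-1.\tag{11}$$
Also, $T_{\rm vc}\ge1$, because a learner that makes no calls cannot distinguish two one-element classes that agree on the support of $P$.

Suppose that $\epsilon\ge\gamma/\Lambda$. If $\Lambda<2.4$, then $\Lambda/\gamma=\Lambda e^\Lambda<30$, so $\Gamma(1/30)<1$ and there is nothing to prove. Otherwise, put
$$\kappa=(\Lambda+\ln\Lambda-2)/\gamma.\tag{12}$$
The condition in (11) is equivalent to $\Lambda+\ln\Lambda-2>\Lambda/e$, which holds for $\Lambda\ge2.4$. We obtain
$$e^{\eta\kappa}=\left(\frac\Lambda{e^2\gamma}\right)^{\eta/\gamma}\ge\Gamma(1/30).$$

Now suppose that $\epsilon<\gamma/\Lambda$. We may assume that $\epsilon<1/30$. Put
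$$\kappa=2/\epsilon,\qquad\gamma'=(\ln\kappa-1.05)/\kappa.$$
Since $\kappa>2\Lambda/\gamma>e$ and $(\ln x)/x$ decreases for $x>e$,
$$\gamma'<\gamma\,\frac{\Lambda+\ln(2\Lambda)}{2\Lambda}\le\gamma.$$
Set $\nu=(\gamma-\gamma')/(1-\gamma')\le1/3$ and $\eta'=\gamma'-\epsilon/(1-\nu)$. Then
$$\eta'\kappa\ge\ln\kappa-4.05>0.$$

Given an instance of the $(\eta',\gamma')$-problem, add a point of mass $\nu$ on which every hypothesis errs, and multiply the other masses by $1-\nu$. The oracle extends to the new domain with no additional calls. Since
$$\nu+(1-\nu)\eta'=\eta\qquad\text{and}\qquad\nu+(1-\nu)\gamma'=\gamma,$$
we have $T_{\rm vc}(d,\eta,\gamma)\ge T_{\rm vc}(d,\eta',\gamma')$. Applying (11) to $(\eta',\gamma')$ gives the lower bound
$$e^{\eta'\kappa}\ge\frac{2e^{-4.05}}\epsilon>\frac1{30\epsilon}.\qquad\square$$

### Proof of (2)

The lower bound is the last assertion of Lemma 3.4, with $\kappa$ given by (12).

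For the upper bound, give every point the label $0$, and put $y=(\Lambda+\ln\Lambda+5)/\gamma\le6\Lambda/\gamma$. Then $\psi(y)e^{-\gamma y}\le13e^{-4}<1/2$, and this function decreases for larger arguments. Lemma 3.3 gives $\beta(\lceil dy\rceil)<1$. Hence some list of that length meets every set of measure greater than $\gamma$. □
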